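\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ls}{\mathcal{L}_s}
\newcommand{\er}{\mathcal{E}}
\newcommand{\res}{\mathcal{R}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\Var}{Var}

\title{Dimension-free unique continuation and the generalization error\\ of PINNs for high-dimensional data assimilation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Physics informed neural networks (PINNs) have been reported to recover solutions of the heat equation in dimension $n\le100$ from data on a cube of volume $5^{-n}$. We study when such a recovery can be stable. For semilinear heat and Kolmogorov equations observed on a small cube, we prove conditional stability estimates whose constants are independent of $n$. The error is measured against the law of the diffusion started from the sensors. In each of three settings we find the optimal modulus of continuity. For the periodic heat equation, every other product law with identical factors, including Lebesgue measure, gives a problem that is exponentially unstable in $n$. As a consequence of the stability estimates, PINNs collocated along the diffusion recover solutions of Barron type with sample and network sizes polynomial in $n$.
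\end{abstract}

\section{Introduction}
Parabolic PDEs in many variables arise in finance, stochastic control and statistical physics, where the cost of grid based methods grows exponentially with the dimension. Neural networks offer a way around this \emph{curse of dimensionality} \cite{HJE}. In particular, physics informed neural networks (PINNs) \cite{RPK} provably avoid it in the approximation of several forward problems \cite{DM1,DM2}.

Much less is known about inverse problems. Mishra and Molinaro \cite{MM} considered \emph{data assimilation}, or \emph{unique continuation}, in which the initial datum is unknown and the solution is measured on a subdomain. They showed that a conditional stability estimate for the PDE yields a bound on the generalization error of a PINN. They also recovered a solution of the heat equation on $(0,1)^{100}$ from boundary values and data on $(0.4,0.6)^{100}$, suggested that the curse of dimensionality had been overcome, and called for further study. Their theory cannot decide this question, because the dependence of the stability estimate on the dimension is not controlled.

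The aim of this article is to decide it. The answer depends on the measure in which the error is computed. Let $\nu$ be the distribution of the sensors in the observation cube, let $T$ be the observation time, and let $\rho_s$ be the law at time $s$ of the underlying diffusion started from $\nu$. We prove the following.
\begin{itemize}
\item If the error at time $t$ is measured in $L^2(\rho_{T-t})$, unique continuation is stable \emph{with constants independent of the dimension}. Lipschitz nonlinearities in $(u,\nabla u)$ are allowed, as are drifts of interacting particle systems (Theorem \ref{thm:main}).
\item The moduli of continuity in these estimates are optimal. For semilinear equations, a sensor density that is tapered at the faces of the cube loses nothing compared with one dimension. The uniform density gives the strictly worse modulus $\exp(-c|\log\delta|^{2/3})$ (Theorem \ref{thm:sharp}).
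\item The weight is forced. For the periodic heat equation, any other law $\mu_1^{\otimes n}$ leads to exponential instability. In the Lebesgue norm, with Neumann conditions and the observation cube of \cite{MM}, every method needs exponentially many noisy measurements (Theorem \ref{thm:curse}).
\item PINNs whose training points are drawn from the diffusion obey an error bound with no exponential dependence on the dimension (Theorem \ref{thm:pinn} and Corollary \ref{cor:barron}).
\end{itemize}

Section \ref{sec:2} states the results and derives the bounds for PINNs. Sections \ref{sec:3}, \ref{sec:4} and \ref{sec:5} contain the proofs for semilinear Kolmogorov equations, the semilinear heat equation and the linear heat equation, respectively.

\section{A framework for data assimilation in high dimensions}\label{sec:2}
\subsection{The underlying PDE}
We consider
\begin{equation}\label{eq:pde}
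\partial_tu=\A u+F(t,x,u,\nabla u)\quad\text{on }[0,T]\times\R^n,\qquad \A=\Delta-\nabla U\cdot\nabla ,
\end{equation}
with $F$ measurable and $U$ smooth. Set $V=\frac14|\nabla U|^2-\frac12\Delta U$. We assume, at all points and for all $i$,
\begin{align*}
&(H1):\quad |F(t,x,y,p)-F(t,x,y',p')|\le L(|y-y'|+|p-p'|),\\
&(H2):\quad |\partial_iU|,\ |\partial_iV|,\ \|\nabla^2U\|_{\rm op},\ \|\nabla^2V\|_{\rm op}\le\beta .
\end{align*}
Here $|\cdot|$ is the Euclidean norm of a vector or tensor. Bounding operator norms by row sums shows that $(H2)$ holds uniformly in $n$ for $U=\sum_{i,j}U_{ij}(x_i,x_j)$ whenever $\max_i\sum_j(\|U_{ij}\|_{C^4}+\|U_{ji}\|_{C^4})$ stays bounded. This covers lattice and mean field interactions, whose drift has size $\sqrt n$.

We work in the class $\X$ of functions $w\in C^{1,2}([0,T]\times\R^n)$ for which $w,\partial_tw,\nabla w,\nabla^2w$ grow at most polynomially. No estimate depends on these growth bounds. \emph{Periodic} means $2$-periodic in each $x_i$, and $\T=\R/2\mathbb Z$. By even reflection, the periodic heat equation contains the Neumann problem on $(0,1)^n$. We write $P_s=e^{s\Delta}$.

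\subsection{The inverse problem}
Let $\omega=(a,b)\subset(0,1)$. The initial datum is unknown, and $u(T,\cdot)$ is measured on the observation domain $D'=\omega^n$. The \emph{sensor law} is $\nu=\nu_1^{\otimes n}$, where the probability measure $\nu_1$ is either \emph{uniform} on $\omega$ or \emph{tapered}. Tapered means that it has the density
\[
e^{-\varphi(z)},\qquad \varphi(z)=\frac1{(z-a)(b-z)}+\text{const},\qquad z\in\omega .
\]
Let
\begin{equation}\label{eq:sde}
dX_s=-\nabla U(X_s)\,ds+\sqrt2\,dW_s,\qquad X_0\sim\nu .
\end{equation}
We denote the law of $X_s$, and its density, by $\rho_s$, and we set $\|\cdot\|_s=\|\cdot\|_{L^2(\rho_s)}$. When $U=0$ we have $\rho_s=\varrho_s^{\otimes n}$, where $\varrho_s$ is the heat flow of $\nu_1$. For fixed $s>0$, the mass $\rho_s(D')$ is then exponentially small, and a typical point lies at distance of order $\sqrt n$ from $D'$.

Fix $0<\bar T<T$. Errors will be measured by
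\[
\er(w)^2=\sup_{\bar T\le t\le T}\|w(t)\|_{T-t}^2+\int_{\bar T}^T\|\nabla w(t)\|_{T-t}^2\,dt .
\]
Unless stated otherwise, $C,c>0$ denote constants that depend only on $\omega,\bar T,T,L,\beta$. \emph{They never depend on $n$.}

\subsection{Conditional stability estimates}
\begin{theorem}\label{thm:main}
Assume $(H2)$. Let $w\in\X$ and a measurable function $R$ satisfy
\begin{equation}\label{eq:ineq}
|\partial_tw-\A w|\le L(|w|+|\nabla w|)+|R|,
\end{equation}
and set
\[
\delta^2=\|w(T)\|_{L^2(\nu)}^2+\int_0^T\|R(t)\|^2_{T-t}\,dt,\qquad M=\|w(0)\|_T .
\]
Then, for all $n\ge1$ and $\lambda\ge2$,
\begin{equation}\label{eq:main}
\er(w)^2\le e^{C\Psi(\lambda)}\delta^2+e^{-\lambda}M^2
\end{equation}
in each of the following cases:
\begin{itemize}
\item[(A)] $\nu$ is tapered, and $\Psi(\lambda)=\lambda\log\lambda$;
\item[(B)] $\nu$ is uniform, $U=0$, and $\Psi(\lambda)=\lambda^{3/2}$;
\item[(C)] $\nu$ is either law, $U=0$, $L=0$, $w$ is periodic, and $\Psi(\lambda)=\lambda$.
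\end{itemize}
\end{theorem}
For $M\le1$ and small $\delta$, optimizing in $\lambda$ bounds $\er(w)$ by
\[
\text{(A)}\ \ \delta^{\,c/\log\log(1/\delta)},\qquad \text{(B)}\ \ \exp\big(-c|\log\delta|^{2/3}\big),\qquad \text{(C)}\ \ \delta^{\,c}.
\]

\begin{theorem}\label{thm:sharp}
Let $U=0$, and let $L>0$ in case (B). Suppose that \eqref{eq:main} holds for all $n$ and all admissible $w,R$, with $\Psi^*(\lambda)$ in place of $C\Psi(\lambda)$. Then $\Psi^*(\lambda)\ge c\Psi(\lambda)$ for large $\lambda$, in each of the three cases. In cases (A) and (C) it suffices to consider $n=1$.
\end{theorem}

The next result shows that the weight cannot be chosen freely. In it, $\varrho_s$ is regarded as a measure on $\T$.

\begin{theorem}\label{thm:curse}
(i) Let $t>0$, let $I\subset(t,\infty)$ be compact, and let $\mu_1$ be a probability measure on $\T$ with $\mu_1\ne\varrho_{t'-t}$ for all $t'\in I$. There are $C,c>0$, depending on $t,I,\mu_1,\nu_1$, and for each $n$ a smooth periodic solution $0\le u\le1$ of the heat equation, such that
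\[
\sup_{t'\in I}\|u(t')\|_{L^2(\nu)}\le Ce^{-cn},\qquad \int u(t)\,d\mu_1^{\otimes n}\ge1-Ce^{-cn}.
\]
(ii) Let $\omega=(0.4,0.6)$. For each $n$ there is a smooth solution $0\le u\le1$ of the heat equation on $(0,1)^n$ with Neumann conditions such that
\[
\sup_{[0,T]\times D'}u\le Ce^{-cn},\qquad \int_{(0,1)^n}u(t)\,dx\ge1-Ce^{-cn}\quad\text{for all }t\ge0.
\]
Consequently, for large $n$ the following holds. Suppose a method uses $N$ adaptively chosen point values in $[0,T]\times D'$, with independent Gaussian noise of variance $\sigma^2$. If it recovers every solution $0\le u\le 1$ at some fixed time, to accuracy $1/3$ in $L^2((0,1)^n)$ and with probability $2/3$, then $N\ge c\sigma^2e^{cn}$.
\end{theorem}

\begin{remark}
The constants in Theorem \ref{thm:main} are uniform for $T$ in compact subsets of $(\bar T,\infty)$. Averaging \eqref{eq:main} over $T$ therefore treats observations on a time interval. Taking $w$ independent of $t$ in (A) or (B) gives dimension-free unique continuation for semilinear Poisson equations.
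\end{remark}

\begin{remark}
Theorem \ref{thm:curse} does not contradict the experiment in \cite{MM}, which also uses Dirichlet data on the whole lateral boundary. The first Dirichlet eigenvalue of $D=(0,1)^n$ is $\pi^2n$. By Duhamel's formula, an error $w$ with zero boundary values and $\partial_tw-\Delta w=R$ satisfies
\[
\|w\|_{L^2((0,T)\times D)}\le(2\pi^2n)^{-1/2}\|w(0)\|_{L^2(D)}+(\pi^2n)^{-1}\|R\|_{L^2((0,T)\times D)} .
\]
Thus, for large $n$, exact boundary values and a small residual give a small space-time error without any interior observation.
\end{remark}

\subsection{Literature on unique continuation}
In fixed dimension, stability for parabolic data assimilation follows from Carleman estimates \cite{Im}, which are used in \cite{MM}, or from Poon's frequency function \cite{Poon,EFV,PW,CM}. We use the latter, together with a version of Hamilton's matrix Harnack inequality \cite{Ham}. The monotonicity of the frequency for a Gaussian weight is already free of the dimension. The dimension enters the known proofs when this weight is localized to the observation set, and that is the step we replace.

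Wang and Zhang \cite{WZ} recently proved observability from measurable sets for bounded space-time potentials. Their one-time estimate also contains the exponent $3/2$, obtained by reducing a frequency $\Lambda$ over about $\sqrt\Lambda$ dyadic scales. Section \ref{sec:4} has the same count of scales. Their reduction rests on local bounds for Hermite functions and on coverings, and its constants depend on $n$.

Dimension-free Remez and Markov--Bernstein inequalities on product spaces are known for polynomials \cite{BKSVZ,Kos}, and Lemma \ref{lem:LK} is a relative of these. Positive expansions such as \eqref{eq:hermite} were used to propagate smallness in \cite{LM}. The idea of making a one-dimensional inequality tight and then tensorizing it is borrowed from the theory of logarithmic Sobolev inequalities \cite{BGL}. We know of no earlier dimension-free stability estimate for \eqref{eq:ineq} with observations on a cube.

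\subsection{PINNs}
Assume $(H1)$ and $(H2)$, and let $u\in\X$ solve \eqref{eq:pde} with $|u|\le1$. We place ourselves in one of the cases (A)--(C). In case (C), $u$ and the networks are periodic.

\subsubsection{Training sets}
Let $S$ be uniform on $[0,T]$ and independent of \eqref{eq:sde}. Draw $N$ independent copies $(Z_i,S_i,Y_i,Y_i')$ of $(X_0,S,X_S,X_T)$. Sampling along a diffusion is familiar from forward solvers \cite{HJE,NR}. The data are $g_i=u(T,Z_i)+\xi_i$. The noise variables $\xi_i$ are i.i.d., independent of the points, centered and bounded by $1$, with variance $\sigma^2\ge0$.

\subsubsection{Residuals}
Let $u_\theta\in\X$, $\theta\in\Theta$, be a family of networks, with residuals
\[
\res_\theta=\partial_tu_\theta-\A u_\theta-F(t,x,u_\theta,\nabla u_\theta).
\]
We assume, for some $B\ge2$,
\begin{itemize}
\item[$(H3)$:] $\Theta\subset[-B,B]^{d_\Theta}$. The values $u_\theta(t,x)$ and $\res_\theta(t,x)$ are bounded by $B$, and are $B(1+|x|)$-Lipschitz in $\theta$ for the maximum norm.
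\end{itemize}

\subsubsection{Loss functions}
The training errors are
\[
\er_d^2=\frac1N\sum_i|u_\theta(T,Z_i)-g_i|^2,\qquad
\er_p^2=\frac TN\sum_i|\res_\theta(T-S_i,Y_i)|^2,\qquad
\er_0^2=\frac1N\sum_i|u_\theta(0,Y_i')|^2 .
\]
The loss is $J(\theta)=\er_d^2+\er_p^2+\alpha\er_0^2$, with a regularization parameter $0<\alpha\le1$.

\subsection{Estimates on the generalization error}
\begin{theorem}\label{thm:pinn}
Let $0<\zeta<1$ and $\gamma=CB^2\big(d_\Theta\log(nBN/\zeta)/N\big)^{1/2}$. With probability at least $1-\zeta$, the following hold for all $\lambda\ge2$.

(i) For every $\theta\in\Theta$,
\[
\er(u_\theta-u)^2\le e^{C\Psi(\lambda)}\big(\er_d^2-\sigma^2+\er_p^2+2\gamma\big)+2e^{-\lambda}\big(1+\er_0^2+\gamma\big).
\]

(ii) Suppose that $\gamma\le\alpha$ and that some $\theta_0\in\Theta$ satisfies
\begin{equation}\label{eq:approx}
\|(u_{\theta_0}-u)(T)\|_0^2+\|(u_{\theta_0}-u)(0)\|_T^2+\int_0^T\|\res_{\theta_0}(t)\|_{T-t}^2\,dt\le\alpha .
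\end{equation}
Then every $\theta^*$ with $J(\theta^*)\le\inf J+\alpha$ satisfies $\er(u_{\theta^*}-u)^2\le C(e^{C\Psi(\lambda)}\alpha+e^{-\lambda})$.
\end{theorem}
\begin{proof}
By $(H1)$, the function $w=u_\theta-u$ satisfies \eqref{eq:ineq} with $R=\res_\theta$. For fixed $\theta$ we have
\[
\E(\er_d^2+\er_p^2)=\delta^2+\sigma^2,\qquad \E\er_0^2=\|u_\theta(0)\|_T^2 .
\]
Since $\E|X_s|\le C\sqrt n$, the sample mean of $|Z_i|+|Y_i|+|Y_i'|$ is at most $C\sqrt n/\zeta$ with probability at least $1-\zeta/2$. On this event, the three squared training errors and their expectations are $CB^2\sqrt n/\zeta$-Lipschitz in $\theta$. Apply Hoeffding's inequality on a net in $\Theta$ of mesh $\zeta/(nN)$ with at most $(CnBN/\zeta)^{d_\Theta}$ points. It follows that, with probability at least $1-\zeta$, all three are within $\gamma$ of their expectations for every $\theta$. Now (i) follows from \eqref{eq:main}.

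For (ii), the quantity $\delta^2+\alpha\|u_\theta(0)\|_T^2$ differs from $J-\sigma^2$ by at most $3\gamma$. It is at most $5\alpha$ at $\theta_0$, hence at most $12\alpha$ at $\theta^*$. So $\delta^2\le12\alpha$ and $M\le5$ at $\theta^*$, and \eqref{eq:main} applies.
\end{proof}

Condition \eqref{eq:approx} is an approximation property of the same kind as is needed for the forward problem. We verify it for solutions of Barron type by the sampling argument of \cite{Bar}.

\begin{corollary}\label{cor:barron}
Let $B_0\ge2$. Suppose that $|F(t,x,0,0)|\le B_0$ and
\[
u(t,x)=B_0\,\E\cos(k\cdot x+\tau t+\phi),\qquad \E(|k|^4+\tau^2)\le B_0^2,
\]
for a random $(k,\tau,\phi)\in\R^n\times\R\times[0,2\pi]$ of unknown law, with $k\in\pi\mathbb Z^n$ in case (C). For $0<\varepsilon\le e^{-2}$, one can choose $\alpha$, $N$ and a family of cosine networks with one hidden layer, independently of $u$, such that
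\[
N+d_\Theta\le(nB_0)^C\,e^{C\Psi(\log(1/\varepsilon))}\log(2/\zeta)
\]
and, with probability at least $1-\zeta$, every $\theta^*$ as in Theorem \ref{thm:pinn}(ii) has $\er(u_{\theta^*}-u)\le\varepsilon$.
\end{corollary}
\begin{proof}
Take $\lambda=2\log(1/\varepsilon)+C$ and $\alpha=e^{-\lambda-C\Psi(\lambda)}$. Consider
\[
u_\theta=\frac{B_0}m\sum_{i=1}^m\cos(k_i\cdot x+\tau_it+\phi_i).
\]
Let $\Theta$ consist of the parameters in the stated ranges with $\sum_i(|k_i|^4+\tau_i^2)\le3mB_0^2$. If the parameters are independent copies of $(k,\tau,\phi)$, then $u_\theta,\nabla u_\theta,\partial_tu_\theta,\A u_\theta$ are pointwise unbiased, with variances at most $CnB_0^4/m$. Choose $m=\lceil CnB_0^4/\alpha\rceil$. By $(H1)$ and Markov's inequality, some realization lies in $\Theta$ and satisfies \eqref{eq:approx}. Hypothesis $(H3)$ holds with $d_\Theta=m(n+2)$ and $B$ polynomial in $m,n,B_0$. Finally choose $N$ so that $\gamma\le\alpha$.
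\end{proof}

The sizes are polynomial in $n$ in all cases, and also in $1/\varepsilon$ in case (C). For example, the representation holds with $B_0=C(1+B_1)$ for every periodic solution of the heat equation with $\sum_k(1+|k|^4)|\hat u(0,k)|\le B_1$. To see this, extend $r\mapsto e^{-r}$ from $[0,\infty)$ to a Schwartz function and apply Fourier inversion at $r=|k|^2t$.

\section{Semilinear Kolmogorov equations}\label{sec:3}
This section sets up the frequency function and treats case (A).

\subsection{Estimates on the weight}
For $s>0$ let $\Ls v=-\rho_s^{-1}\operatorname{div}(\rho_s\nabla v)$.

\begin{lemma}\label{lem:weight}
Let $0<s\le T$, and let $v\in C^2(\R^n)$ have derivatives of polynomial growth. Then
\begin{equation}\label{eq:weight}
\|\Ls v\|_s^2\le(1+\eta)\|\nabla^2v\|_s^2+K\|\nabla v\|_s^2
\end{equation}
holds with
\begin{itemize}
\item[(i)] $\eta=0$ and $K=\frac1{2s}+C$, for either sensor law;
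\item[(ii)] any $\eta\in(0,\frac12]$ and $K=C\eta^{-3}$, for the tapered law.
\end{itemize}
\end{lemma}
\begin{proof}
We use the following fact. If $\Phi$ depends on a real parameter, and $\langle\cdot\rangle$ is the average for the density proportional to $e^{-\Phi}$, then
\begin{equation}\label{eq:logsum}
\Big(-\log\int e^{-\Phi}\Big)''=\langle\Phi''\rangle-\Var(\Phi')\le\langle\Phi''\rangle .
\end{equation}
By the formulas of Girsanov and It\^o, $(X_0,X_s)$ has the density
\[
\Pi(z,x)=\nu(z)(4\pi s)^{-n/2}\exp\Big(-\frac{|x-z|^2}{4s}-\Xi(z,x)\Big),
\]
where
\[
\Xi(z,x)=\frac{U(x)-U(z)}2-\log\E\exp\Big(-\int_0^sV\big(z+\tfrac\tau s(x-z)+\sqrt2\,\mathsf b_\tau\big)d\tau\Big)
\]
and $\mathsf b$ is a Brownian bridge from $0$ to $0$ on $[0,s]$. Hypothesis $(H2)$ and \eqref{eq:logsum} give
\begin{equation}\label{eq:Xi}
|\partial_{z_i}\Xi|+|\partial_{x_i}\Xi|\le C,\qquad \nabla^2_{z,x}\Xi\le C\,\mathrm{Id}.
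\end{equation}
For fixed $n$ and $s$, the density $\rho_s=\int\Pi\,dz$ has Gaussian decay and $\mathsf K=-\nabla^2\log\rho_s$ is bounded. Integration by parts, after mollifying $v$, gives Bochner's identity
\begin{equation}\label{eq:bochner}
\|\Ls v\|_s^2=\|\nabla^2v\|_s^2+\int\mathsf K(\nabla v,\nabla v)\,\rho_s .
\end{equation}
Applying \eqref{eq:logsum} to $\rho_s(x+\epsilon h)=\int\Pi(z,x+\epsilon h)\,dz$ gives $\mathsf K\le(\frac1{2s}+C)\mathrm{Id}$. This proves (i).

The tapered density is smooth and compactly supported. We may therefore also apply \eqref{eq:logsum} to $\rho_s(x+\epsilon h)=\int\Pi(z+\epsilon h,x+\epsilon h)\,dz$. The Gaussian factor is now independent of $\epsilon$, and so
\begin{equation}\label{eq:diag}
\mathsf K(h,h)\le\sum_ih_i^2\,\E\big[\varphi''(X_{0,i})\mid X_s=x\big]+C|h|^2 .
\end{equation}
Since $|\varphi''|\le C(1+|\varphi'|^{3/2})$, Young's inequality gives
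\begin{equation}\label{eq:young}
|\varphi''|\le\eta\varphi'^2+C\eta^{-3}\qquad(0<\eta\le1).
\end{equation}
Fix $i$, and put $g=\partial_iv(x)$, $\partial=\partial_{z_i}+\partial_{x_i}$ and $I=\iint\varphi'(z_i)^2g^2\,\Pi<\infty$. We have $\partial\Pi=-(\varphi'(z_i)+\partial\Xi)\Pi$ and $\iint\partial(\varphi'(z_i)g^2\Pi)=0$. By \eqref{eq:Xi} and \eqref{eq:young},
\[
I=\iint\big(\varphi''g^2+2\varphi'g\,\partial_ig-\varphi'g^2\,\partial\Xi\big)\Pi\le\tfrac12I+C\big(\|\partial_ig\|_s^2+\|g\|_s^2\big).
\]
Using \eqref{eq:young} again, we find
\[
\iint\varphi''(z_i)(\partial_iv)^2\,\Pi\le C\eta\|\partial_i^2v\|_s^2+C\eta^{-3}\|\partial_iv\|_s^2 .
\]
Sum over $i$, insert the result into \eqref{eq:diag} and \eqref{eq:bochner}, and rescale $\eta$. This proves (ii).
\end{proof}

\subsection{The frequency function}\label{sec:freq}
Let $w,R$ be as in Theorem \ref{thm:main}, with $\delta<\infty$. Reverse time by setting
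\[
v(s)=w(T-s),\qquad f=\partial_sv+\A v,\qquad s_1=T-\bar T .
\]
Choose $\epsilon>0$ with $\epsilon^2>\int_0^T\|R(T-s)\|_s^2\,ds$, and define
\[
H=\|v(s)\|_s^2+\epsilon^2,\qquad Q=\frac{\|\nabla v(s)\|_s^2}H,\qquad \Gamma=\frac{\|f(s)\|_s}{\sqrt H},\qquad r=\frac{\|R(T-s)\|_s^2}{\epsilon^2}.
\]
Then
\begin{equation}\label{eq:Gamma}
\Gamma^2\le3L^2(1+Q)+3r,\qquad \int_0^Tr\,ds\le1 .
\end{equation}

\begin{lemma}\label{lem:freq}
For $0<s\le T$ and every pair $(\eta,K)$ allowed in Lemma \ref{lem:weight},
\begin{gather}
|(\log H)'-2Q|\le2\Gamma\le Q+C+r,\label{eq:H}\\
Q'\ge-(2\eta Q+2K+C)(1+Q)-3r.\label{eq:Q}
\end{gather}
\end{lemma}
\begin{proof}
Apply $\frac d{ds}\int g\rho_s=\int(\partial_sg+\A g)\rho_s$ to $g=v^2$ and $g=|\nabla v|^2$. This gives
\begin{align*}
H'&=2\|\nabla v\|_s^2+2\langle v,f\rangle_s,\\
\big(\|\nabla v\|_s^2\big)'&=2\|\nabla^2v\|_s^2+2\int\nabla^2U(\nabla v,\nabla v)\rho_s+2\langle\Ls v,f\rangle_s .
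\end{align*}
For $v\in\X$, one mollifies in $x$ and passes to the limit in the time-integrated identities. The first identity and \eqref{eq:Gamma} give \eqref{eq:H}.

Put $Y=\|\Ls v\|_s^2/H$. Since $\langle\Ls v,v\rangle_s=QH$ and $\|v\|_s^2\le H$,
\[
0\le\|\Ls v-Qv\|_s^2/H\le Y-Q^2 .
\]
By \eqref{eq:weight}, $\|\nabla^2v\|_s^2/H\ge(1-\eta)Y-KQ$. Therefore
\begin{align*}
Q'&\ge2(1-\eta)Y-2(K+\beta)Q-2Q^2+2\langle\Ls v-Qv,f\rangle_s/H\\
&\ge(1-2\eta)Y-Q^2-2(K+\beta)Q-\Gamma^2\\
&\ge-2\eta Q^2-2(K+\beta)Q-\Gamma^2 .
\end{align*}
Together with \eqref{eq:Gamma}, this is \eqref{eq:Q}.
\end{proof}

By \eqref{eq:H}, $(\log H)'\ge Q-C-r$. Hence
\begin{equation}\label{eq:forward}
H(s)\le CH(s')\quad\text{for }s\le s',\qquad\text{and}\qquad \er(w)^2\le CH(s_1).
\end{equation}
To prove Theorem \ref{thm:main}, it thus suffices to show that
\begin{equation}\label{eq:goal}
H(s_1)\le e^{C\Psi(\lambda)}H(0)+e^{-\lambda}H(T).
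\end{equation}
Indeed, we may then replace $\lambda$ by $\lambda+C$ and let $\epsilon^2$ decrease to its lower bound.

In proving \eqref{eq:goal} we may assume that $H(T)\le e^\lambda H(s_1)$. Then \eqref{eq:H} gives $\int_{s_1}^TQ\le\lambda+C$, so $Q(s')\le C\lambda$ for some $s'\in[s_1,T]$. With the pair (i), inequality \eqref{eq:Q} gives $(se^{Cs}(1+Q))'\ge-Cr$. Integrating up to $s'$, we obtain
\begin{equation}\label{eq:Lambda}
2s(1+Q(s))\le\Lambda\quad\text{for }0<s\le s_1,\qquad\text{where }\Lambda=C\lambda\ge16 .
\end{equation}
This bound alone is not integrable at $s=0$. The remaining task is to improve it for small $s$.

\subsection{Proof of Theorem \ref{thm:main} in case (A)}
Use the pair (ii) with $\eta=1/(2\Lambda)$. By \eqref{eq:Lambda}, $2\eta Q\le1/(2s)$, and so
\[
Q'\ge-\Big(\frac1{2s}+C\Lambda^3\Big)(1+Q)-3r .
\]
Let $s_0=s_1\Lambda^{-3}$. Multiply by $\sqrt s\,e^{C\Lambda^3s}$ and integrate over $[s,s_0]$. This gives
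\[
\sqrt s\,(1+Q(s))\le C\sqrt{s_0}\,(1+Q(s_0))\le C\Lambda/\sqrt{s_0}\qquad(0<s\le s_0).
\]
Hence $\int_0^{s_0}Q\le C\Lambda$, while \eqref{eq:Lambda} gives $\int_{s_0}^{s_1}Q\le\frac32\Lambda\log\Lambda$. By \eqref{eq:H}, $H(s_1)\le e^{C\Lambda\log\Lambda}H(0)$, which proves \eqref{eq:goal}.\qed

\subsection{Proof of Theorem \ref{thm:sharp} in case (A)}
For $U=0$, Parseval's identity for Hermite polynomials, integrated over the center of the Gaussian, gives
\begin{equation}\label{eq:hermite}
\|h\|_s^2=\sum_{k\ge0}\frac{(2s)^k}{k!}\|\nabla^kP_sh\|_0^2 .
\end{equation}
Take $n=1$, $R=0$ and the polynomial $v(s)=e^{-s\Delta}x^k$. Then $\delta\le1$, and \eqref{eq:hermite} gives
\[
\|v(s_1)\|_{s_1}^2\ge k!\,(2s_1)^k,\qquad M^2\le(T/s_1)^k\|v(s_1)\|_{s_1}^2 .
\]
For $k=\lfloor(\lambda-1)/\log(T/s_1)\rfloor$, we obtain $e^{\Psi^*(\lambda)}\ge\frac12k!\,(2s_1)^k$. This argument applies to any sensor law on $\omega$.\qed

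\section{The semilinear heat equation with uniform sensors}\label{sec:4}
In this section $U=0$ and $\nu$ is uniform. We follow the individual terms of \eqref{eq:hermite}. The key fact is that a large term at level $k$ forces a term at level $k-j$ that is at most exponentially small in $j$.

\subsection{An interpolation inequality on the cube}
\begin{lemma}\label{lem:LK}
Let $h$ be smooth on $\overline{D'}$, let $1\le j\le k$ and $0<\tau\le1/j$, and set $e_l=\frac{\tau^l}{l!}\|\nabla^lh\|_0^2$. Then
\[
e_k^2\le C^j\,e_{k-j}\sum_{l\ge0}e_l
\]
whenever the sum is finite. The constant $C$ depends only on $\omega$.
\end{lemma}
\begin{proof}
\emph{Step 1: one variable.} In the norm of $L^2(\nu_1)$, for $l\ge1$ and $0<d\le|\omega|$, we have the Landau--Kolmogorov inequality
\begin{equation}\label{eq:LK1}
\frac{d^l}{l!}\|h^{(l)}\|\le C^l\Big(\|h\|+\frac{d^{3l}}{(3l)!}\|h^{(3l)}\|\Big).
\end{equation}
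By covering and scaling, it suffices to check this on $(0,1)$ with $d=1$. Let $p$ be the Taylor polynomial of $h$ at $0$ of degree $3l-1$. The integral form of the remainder gives
\[
\|h-p\|\le\frac{\|h^{(3l)}\|}{(3l)!},\qquad \|(h-p)^{(l)}\|\le\frac{\|h^{(3l)}\|}{(2l)!}.
\]
Expansion in Legendre polynomials gives $|p|\le C^l\|p\|$ on the complex disc of radius $2$. Cauchy's estimate then gives $\|p^{(l)}\|\le C^ll!\,\|p\|$. Since $(3l)!\le8^l\,l!\,(2l)!$, inequality \eqref{eq:LK1} follows.

Write $S_l(h)=\frac{\tau^l}{l!}\|h^{(l)}\|^2$. For $l\le j$ and $\mu\ge1$, choose $d^2=|\omega|^2\tau l\mu^{-1/l}$ in \eqref{eq:LK1}. By Stirling's formula,
\begin{equation}\label{eq:LK2}
S_l(h)\le C^l\big(\mu\|h\|^2+\mu^{-2}S_{3l}(h)\big).
\end{equation}

\emph{Step 2: an inequality with constant one.} Work in the subspace of $L^2(\nu_1)$ formed by the polynomials up to an arbitrary fixed degree. Let $G\ge0$ be the operator with quadratic form $\sum_{l=1}^{3j}S_l$. Decompose $h=\sum_{i\ge0}h_i$ according to the spectral intervals $[0,1]$ and $(8^{i-1},8^i]$, $i\ge1$, of $G$.

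For $1\le l\le j$ we have $S_l(h_0)\le\langle Gh_0,h_0\rangle$. For $i\ge1$, inequality \eqref{eq:LK2} with $\mu=2^i$ gives $S_l(h_i)\le C^l2^i\|h_i\|^2$. Since $\sqrt{S_l}$ is a seminorm and $2^{i/2}=2^{-i/4}8^{i/4}$, the Cauchy--Schwarz inequality yields
\[
S_l(h)\le C^l\Big(\langle Gh_0,h_0\rangle+\sum_{i\ge1}8^{i/2}\|h_i\|^2\Big)\le C_0^l\big\langle((1+G)^{1/2}-1)h,h\big\rangle .
\]
With $c_0=1/(2C_0)$, it follows that
\[
\sum_{l=0}^jc_0^lS_l(h)\le\langle(1+G)^{1/2}h,h\rangle .
\]

\emph{Step 3: tensorization.} Tensor powers preserve the order of positive operators. Also $\frac1{l!}|\nabla^lh|^2=\sum_{|\alpha|=l}\frac1{\alpha!}|\partial^\alpha h|^2$. Hence, for polynomials in $n$ variables,
\begin{equation}\label{eq:LK3}
c_0^j\frac{\tau^j}{j!}\|\nabla^jh\|_0^2\le\big\langle((1+G)^{\otimes n})^{1/2}h,h\big\rangle\le\|h\|_0\Big(\sum_{l\le3jn}\frac{\tau^l}{l!}\|\nabla^lh\|_0^2\Big)^{1/2}.
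\end{equation}
The inequality between the outer terms extends to smooth $h$ by density, and to tensor-valued $h$ by Cauchy--Schwarz.

\emph{Step 4: shifting the level.} Let $m=k-j$ and $q=j/k$. Apply \eqref{eq:LK3} to $\nabla^mh$, with $q\tau$ in place of $\tau$, and multiply by $\tau^m/m!$. We get
\[
c_0^jq^j\binom kje_k\le e_m^{1/2}\Big(\sum_{l\ge0}q^l\binom{m+l}le_{m+l}\Big)^{1/2}.
\]
On the left, $q^j\binom kj\ge1$. On the right, the coefficients equal $1$ if $m=0$. Otherwise they are at most $(1-q)^{-m}=(1+j/m)^m\le e^j$. The lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} in case (B)}
We keep the notation of Section \ref{sec:freq} and assume \eqref{eq:Lambda}. Define $b_k\ge0$ and $p_k$ by
\[
b_0^2=\|P_sv(s)\|_0^2+\epsilon^2,\qquad b_k^2=\frac{2^k}{k!}\|\nabla^kP_sv(s)\|_0^2\quad(k\ge1),\qquad p_k=\frac{s^kb_k^2}H .
\]
Applying \eqref{eq:hermite} to $v$ and to $\nabla v$ shows that $(p_k(s))_{k\ge0}$ is a probability distribution with mean
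\[
\kappa(s)=2sQ(s)\le\Lambda .
\]
Since $\partial_s(P_sv(s))=P_sf(s)$, applying \eqref{eq:hermite} to $f$ gives
\begin{equation}\label{eq:level}
b_k(s)\le b_k(s')+\int_{s'}^s\tau^{-k/2}H(\tau)^{1/2}\,\Gamma(\tau)\,d\tau\qquad(0<s'<s).
\end{equation}
For $k=0$ this also holds with $s'=0$, and $b_0(0)^2=H(0)$.

Let $j=\lceil\sqrt\Lambda\rceil\ge4$ and $s_*=s_1e^{-Aj}$, where $A$ is a large constant to be chosen independently of $\Lambda$ and $n$. For large $A$ we have $2s_*j\le1$. By \eqref{eq:Gamma} and \eqref{eq:Lambda}, we also have
\begin{equation}\label{eq:small}
\int_0^{s_*}\Gamma\le C\sqrt{\Lambda s_*}\le e^{-Aj/4}.
\end{equation}

\emph{Claim.} For every $s\in(0,s_*]$, at least one of the following holds:
\begin{itemize}
\item[(1)] $H(s)\le e^{Cj}H(0)$;
\item[(2)] $\kappa(s')\le\kappa(s)-j/4$ for some $s'\in[e^{-A}s,s]$.
\end{itemize}

By Markov's inequality, the levels $k\le\kappa(s)+1$ carry mass at least $1/(\Lambda+1)$. One of them therefore has $p_k(s)\ge(\Lambda+2)^{-2}$. Put $m=\max(k-j,0)$. If $k\geq1$, apply Lemma \ref{lem:LK} to $P_sv(s)/\sqrt{H(s)}$, with $\tau=2s$ and with $\min(j,k)$ in place of $j$. In all cases we obtain
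\begin{equation}\label{eq:pm}
p_m(s)^{1/2}\ge e^{-C_1j},
\end{equation}
with $C_1$ independent of $A$.

Suppose that $m=0$. Then \eqref{eq:pm}, \eqref{eq:level}, \eqref{eq:forward} and \eqref{eq:small} give
\[
e^{-C_1j}H(s)^{1/2}\le H(0)^{1/2}+Ce^{-Aj/4}H(s)^{1/2}.
\]
For large $A$ this implies (1).

Suppose that $m\ge1$ and that (2) fails. Since $m\le\kappa(s)+1-j$ and $j\ge4$, we then have $\kappa\ge m+j/2$ on $[e^{-A}s,s]$. Integrate the first inequality in \eqref{eq:H} and use \eqref{eq:small}. This gives
\[
\tau^{-m}H(\tau)\le e^2(\tau/s)^{j/2}s^{-m}H(s)\qquad(e^{-A}s\le\tau\le s).
\]
Insert this into \eqref{eq:level} with $k=m$ and $s'=e^{-A}s$, and use $b_m(s')^2\le(s')^{-m}H(s')$. The result is $p_m(s)^{1/2}\le2e\cdot e^{-Aj/4}$. For large $A$ this contradicts \eqref{eq:pm}, and the claim is proved.

Now start at $s_*$ and apply the claim repeatedly. Since $0\le\kappa\le\Lambda$, alternative (2) can be used at most $4\Lambda/j\le4j$ times. Thus (1) holds at some $s\ge s_1e^{-5Aj}$. By \eqref{eq:H} and \eqref{eq:Lambda},
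\[
\log\frac{H(s_1)}{H(0)}\le Cj+3\int_s^{s_1}Q+C\le C\Lambda j\le C\Lambda^{3/2}.
\]
This proves \eqref{eq:goal}.\qed

\subsection{Proof of Theorem \ref{thm:sharp} in case (B)}
We build a one-dimensional function that vanishes on $\omega$ and nearly solves the equation in the mean square. Summing over many coordinates turns this into the pointwise inequality \eqref{eq:ineq}, with a very small $R$.

\emph{Step 1: the function.} Translate so that $\omega=(-|\omega|,0)$. Let $k$ be a large integer and $\ell=\sqrt k$. Define
\[
a_j=(-1)^je^{-(j-k)^2/\ell},\qquad g(s)=\sum_{j=0}^{2k}a_js^j,\qquad q(s,x)=\sum_{i\ge0}(-1)^ig^{(i)}(s)\frac{x^{2i+1}}{(2i+1)!}.
\]
Then $q_s+q_{xx}=0$. The function $h=\mathbf 1_{x>0}\,(q-g(s)x)$ belongs to $\X$, vanishes on $\omega$, and satisfies
\[
\psi:=h_s+h_{xx}=-g'(s)\max(x,0).
\]

\emph{Step 2: its size.} Let $e^{-\ell}\le s\le T$. Completing the square gives $|a_j|s^j=m(s)e^{-(j-j_s)^2/\ell}$, where
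\[
j_s=k+\tfrac\ell2\log s\in[\tfrac k2,\tfrac{3k}2],\qquad m(s)=s^ke^{\ell(\log s)^2/4}\le e^{Ck}.
\]
Extend the sums defining $g/m$ and $sg'/m$ to all $j\in\mathbb Z$. The error is at most $k^Ce^{-k^2/(4\ell)}$. By Poisson summation, the extended sums are at most $k^Ce^{-\pi^2\ell/4}$ in absolute value. Hence, for large $k$,
\begin{equation}\label{eq:g}
|g(s)|+s|g'(s)|\le e^{-2\ell}m(s).
\end{equation}

Let $\gamma_s$ be the centered Gaussian density of variance $2s$, and let $\mathrm{He}_j$ be the monic Hermite polynomials. An odd polynomial solution is determined by its $x$-derivative at $x=0$, so
\[
q=\sqrt{2s}\,\sum_{j=0}^{2k}a_js^j\,\frac{\mathrm{He}_{2j+1}(x/\sqrt{2s})}{\mathrm{He}_{2j+1}'(0)},\qquad \frac{(2j+1)!}{\mathrm{He}_{2j+1}'(0)^2}=\frac{(2j)!!}{(2j+1)!!}\in\Big[\frac1{2j+1},1\Big].
\]
By orthogonality, the $L^2(\gamma_s)$ norms of $s^{-1/2}q$ and $q_x$ lie between $k^{-C}m(s)$ and $k^Cm(s)$. By the three-term recurrence and Chebyshev's inequality, at least half of each squared norm comes from $|x|\le C\sqrt{ks}$. Both $q^2$ and $q_x^2$ are even.

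Next, $\varrho_s(x)=|\omega|^{-1}\int_0^{|\omega|}\gamma_s(x+z)\,dz$, so $\varrho_s\le\gamma_s$ for $x>0$. Restricting the integral to $z\le\sqrt{s/k}$ gives $\varrho_s\ge c\sqrt{s/k}\,\gamma_s$ for $0<x\le C\sqrt{ks}$. Combining these facts with \eqref{eq:g}, we obtain
\begin{equation}\label{eq:ratio}
\|h_x\|_s\ge(k^{-C}s^{1/4}-e^{-2\ell})\,m(s)\ge e^{-\ell/2}m(s),\qquad \|\psi\|_s\le\sqrt s\,|g'(s)|\le e^{-3\ell/2}m(s).
\end{equation}
In the same way, $\|h(s_1)\|_{s_1}\ge e^{-Ck}$ and $\|h(T)\|_T\le e^{Ck}$.

For $s\le e^{-\ell}$, we use $m(e^{-\ell})=e^{-3k^{3/2}/4}$ to get
\begin{equation}\label{eq:early}
\|\psi\|_s\le\sum_jj|a_j|e^{-\ell(j-1)}\le e^{-k^{3/2}/2}.
\end{equation}

\emph{Step 3: summing over coordinates.} Let $\bar h(s)$ and $\bar\psi(s)$ be the means of $h$ and $\psi$ under $\varrho_s$. Then $\bar h'=\bar\psi$ and $\bar h(0)=0$. Set
\[
v_n=\frac1{\sqrt n}\sum_{i=1}^n\big(h(s,x_i)-\bar h(s)\big),\qquad f_n=(\partial_s+\Delta)v_n,\qquad R_n=\big(|f_n|-L|\nabla v_n|\big)_+ .
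\]
After reversing time, $(v_n,R_n)$ satisfies \eqref{eq:ineq}. Moreover, $v_n(0)=0$ on $D'$. Since $\varrho_s(x>0)\le\frac12$, we have $\|v_n\|_s^2=\Var_{\varrho_s}h\ge\frac12\|h\|_s^2$. Therefore
\[
\|v_n(s_1)\|_{s_1}^2\ge e^{-C_2k},\qquad \|v_n(T)\|_T^2\le e^{C_2k}.
\]

Fix $k$ and $s\ge e^{-\ell}$, and let $n\to\infty$. Under $\rho_s$, $|\nabla v_n|\to\|h_x\|_s$ in probability. Also, $f_n$ converges in law to a centered Gaussian of variance $\Var_{\varrho_s}\psi$, and the second moments converge. By \eqref{eq:ratio}, with $Z$ standard normal,
\[
\lim_{n\to\infty}\|R_n\|_s^2\le\|\psi\|_s^2\,\E(|Z|-Le^\ell)_+^2\le e^{Ck}\exp\big(-L^2e^{2\ell}/2\big).
\]
For all $s$ and $n$ we have $\|R_n\|_s\le\|\psi\|_s$. By \eqref{eq:early} and dominated convergence, $\delta^2\le e^{-k^{3/2}/2}$ once $k$ is large and $n$ is large in terms of $k$. The assumed estimate now gives
\[
e^{-C_2k}\le e^{\Psi^*(\lambda)-k^{3/2}/2}+e^{C_2k-\lambda}.
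\]
Taking $k=\lfloor\lambda/(3C_2)\rfloor$ yields $\Psi^*(\lambda)\ge c\lambda^{3/2}$.\qed

\section{The linear heat equation}\label{sec:5}
In this section $U=0$, $L=0$, and all functions and measures live on the torus.

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:sharp} in case (C)}
\begin{lemma}\label{lem:holder}
There is $\vartheta\in(0,1)$, independent of $n$, such that for all $h\in L^2(\T^n)$,
\[
\|P_{\bar T}h\|_{T-\bar T}\le\|P_Th\|_{L^2(\nu)}^{\vartheta}\,\|h\|_T^{1-\vartheta}.
\]
\end{lemma}
\begin{proof}
Let first $n=1$. We use the Tur\'an--Remez inequality \cite{Naz}: for every arc $\omega'$ there is $C'$ such that $\|p\|_{L^2(\T)}\le e^{C'k}\|p\|_{L^2(\omega')}$ for all $k\ge1$ and all trigonometric polynomials $p$ of degree at most $k$.

Let $\|h\|_{L^2(\T)}=1$, and let $p$ be the Fourier truncation of $P_Th$ to degree $2k$. The density of $\nu_1$ is bounded, and it is bounded below on an arc. Hence
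\[
\|p\|_{L^2(\T)}\le e^{Ck}\big(\|P_Th\|_0+e^{-4\pi^2k^2T}\big),\qquad
\|P_{\bar T}h\|_{L^2(\T)}\le e^{\pi^2k^2T}\|p\|_{L^2(\T)}+e^{-\pi^2k^2\bar T}.
\]
Thus $\|P_{\bar T}h\|_{L^2(\T)}\le e^{Ck^2}\|P_Th\|_0+Ce^{-ck^2}$ for all $k\ge1$.

Let $\mathsf A$ and $\mathsf B$ be the positive contractions on $L^2(\varrho_T)$ with quadratic forms $\|P_{\bar T}h\|_{s_1}^2$ and $\|P_Th\|_0^2$. The densities $\varrho_{s_1}$ and $\varrho_T$ are bounded above and below. Optimizing in $k$ gives, for some $\mu\in(0,1)$,
\[
\langle\mathsf Ah,h\rangle\le C\langle\mathsf Bh,h\rangle^\mu\|h\|_T^{2(1-\mu)} .
\]
In particular, $\mathsf A$ vanishes on $\ker\mathsf B$. Let $h_i$ be the spectral component of $h$ for $\mathsf B\in(2^{-i-1},2^{-i}]$. Then
\[
\|\mathsf A^{1/2}h\|_T\le C\sum_{i\ge0}2^{-i\mu/2}\|h_i\|_T\le C\langle\mathsf B^{\mu/2}h,h\rangle^{1/2},
\]
so $\mathsf A\le C\mathsf B^{\mu/2}$.

We now remove the constant. Because the weights follow the heat flow, $\mathsf A1=\mathsf B1=1$. The heat kernel at time $\bar T$ dominates $c\varrho_T$, so
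\[
\|h\|_T^2-\langle\mathsf Ah,h\rangle=\int\big(P_{\bar T}(h^2)-(P_{\bar T}h)^2\big)\,d\varrho_{s_1}\ge c\Var_{\varrho_T}h .
\]
Thus $\mathsf A\le1-c$ on the orthogonal complement of the constants. For $0<\eta<1$ the map $x\mapsto x^\eta$ is operator monotone. On that complement we therefore have
\[
\mathsf A\le(1-c)^{1-\eta}\mathsf A^\eta\le(1-c)^{1-\eta}C^\eta\,\mathsf B^{\eta\mu/2}\le\mathsf B^\vartheta,\qquad\vartheta=\eta\mu/2,
\]
if $\eta$ is small. On constants there is equality. Hence $\mathsf A\le\mathsf B^\vartheta$, and so $\mathsf A^{\otimes n}\le(\mathsf B^{\otimes n})^\vartheta$ for all $n$. H\"older's inequality for the spectral measure of $\mathsf B^{\otimes n}$ completes the proof.
\end{proof}

Let $w$ be as in case (C). By Jensen's inequality, $P_{t-\tau}$ is a contraction from $L^2(\rho_{T-\tau})$ to $L^2(\rho_{T-t})$. Duhamel's formula then gives $\|w(t)-P_tw(0)\|_{T-t}\le\sqrt T\,\delta$ for $0\le t\le T$. By Lemma \ref{lem:holder},
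\[
\|w(\bar T)\|_{s_1}\le C\delta^\vartheta M^{1-\vartheta}+C\delta .
\]
Young's inequality gives \eqref{eq:goal} with $\Psi(\lambda)=\lambda$.

For optimality, take $n=1$ and $w=e^{-\pi^2k^2t}\cos(\pi kx)$. Then $M\le1$, $\delta^2\le e^{-2\pi^2k^2T}$ and $\er(w)^2\ge ce^{-2\pi^2k^2\bar T}$. The choice $k=\lfloor(\lambda/(4\pi^2\bar T))^{1/2}\rfloor$ gives $\Psi^*(\lambda)\ge c\lambda$.\qed

\subsection{Proof of Theorem \ref{thm:curse}}
Let $\varsigma(y)=(1+e^{-y})^{-1}$.

(i) Let $\mu'$ be the heat flow of $\mu_1$ at time $t$. The heat flow is injective on measures, so $\mu'\ne\varrho_{t'}$ for all $t'\in I$. By compactness of $I$, there are $\eta>0$ and a finite vector $\Phi$ of real trigonometric polynomials such that $y=\int\Phi\,d\mu'$ satisfies $|\int\Phi\,d\varrho_{t'}-y|\ge3\eta$ for all $t'\in I$. Let $u$ have the initial datum
\[
u_0(x)=\varsigma\Big(2\eta^2n-n\Big|\frac1n\sum_i\Phi(x_i)-y\Big|^2\Big).
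\]
Under any product law, Hoeffding's inequality shows that the empirical mean of $\Phi$ is within $\eta$ of its expectation, except with probability $Ce^{-cn}$. Hence
\[
\|u(t')\|_{L^2(\nu)}^2\le\int u_0\,d\varrho_{t'}^{\otimes n}\le Ce^{-cn},\qquad \int u(t)\,d\mu_1^{\otimes n}=\int u_0\,d(\mu')^{\otimes n}\ge1-Ce^{-cn}.
\]

(ii) Let $\eta=0.4\,e^{-4\pi^2T}$ and $u_0(x)=\varsigma(\eta n+\sum_i\cos2\pi x_i)$. This function is even and periodic in each variable, so $u=P_tu_0$ satisfies the Neumann conditions. On $\omega$ we have $\cos2\pi z\le-0.8$.

For $z\in D'$ and $t\le T$, evaluate $u_0$ at $z+\sqrt2W_t$. The argument of $\varsigma$ is then a sum of independent bounded terms with total mean at most $-\eta n$. Under Lebesgue measure, which the flow preserves, its mean is $\eta n$. Hoeffding's inequality gives both bounds.

For the last assertion, compare the solutions $u$ and $0$. For large $n$ their distance exceeds $2/3$, so the method distinguishes them with probability $2/3$. By the chain rule, the relative entropy between the two laws of the measurements is at most $N(Ce^{-cn})^2/(2\sigma^2)$. By Pinsker's inequality it must be at least $2/9$.\qed

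\section{Discussion}
We asked whether data assimilation from an exponentially small cube can avoid the curse of dimensionality. It can, if the error is measured along the diffusion started from the sensors. For the periodic heat equation it cannot in any other product law with identical factors. The results suggest two rules for PINNs in high dimensions: draw the collocation points from this diffusion, and for nonlinear problems taper the sensor density near the faces of the observation cube.

The results have the following limitations.
\begin{itemize}
\item We bound the number of samples and parameters, but not the cost of minimizing the loss. Theorem \ref{thm:pinn}(i) applies a posteriori to the output of any optimizer.
\item In cases (A) and (B), the sizes in Corollary \ref{cor:barron} are polynomial in $n$ but only quasi-polynomial in $1/\varepsilon$. Theorem \ref{thm:sharp} shows that \eqref{eq:main} cannot be improved. It does not exclude better rates for smaller classes of solutions or nonlinearities.
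\item Interacting drifts are treated only for tapered sensors. Variable diffusion matrices and general non-gradient drifts are not covered.
\item Theorem \ref{thm:curse} classifies the laws $\mu_1^{\otimes n}$. We do not classify error measures with dependent coordinates.
\end{itemize}

\end{document}
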